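# The Price of an Unknown Rule: Optimal Margins for Targeted Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Aid agencies and lenders often choose an eligibility rule only after a data holder has privatized and released the records. Targeted differential privacy, proposed for this setting by Kohli and Blumenstock, hides changes of Euclidean length $B$ to a record. We ask how far a record must lie from the decision boundary for its status to be recoverable with probability 0.99. For records in the unit ball of $\mathbb R^d$, with $\epsilon\le4$ and $\delta\le\min\{\epsilon^4,10^{-3}\}$, we determine this margin up to constant factors for two families of rules, over all private algorithms and all ways of decoding their output. Let $\sigma=(B/\epsilon)\sqrt{\min\{d,\ln(1/\delta)\}}$. For polynomial rules of any fixed degree $k$, the optimal margin is $\min\{1,\sigma d^{1/2-1/(2k)}\}$. For scorecards, which add up arbitrary scores of single features, it is $\sigma d^{1/4}$, provided $\sigma\le d^{-1/2}$. Laplace noise with nonlinear decoding attains both rates. Under the same proviso, the Gaussian mechanism and the private projection algorithm of Kohli and Blumenstock need a margin of order at least $\sigma\sqrt{d/\ln(2d)}$ for scorecards, however they are decoded.

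## Introduction

Mobile phone records are now used to decide who receives a cash transfer or a loan [1, 2]. The party that holds the records is usually not the party that makes the decision. An operator releases a privatized table, and a program official then builds an eligibility rule from labels that the operator never sees. One release must therefore serve every rule that the official might choose.

Kohli and Blumenstock [1] proposed *targeted differential privacy* (TDP) for this interaction. They gave an algorithm that satisfies it and a necessary condition for accurate targeting. That condition involves neither the number of features nor the kind of rule, and they note that the distance between it and a sufficient condition depends on the task.

This paper determines that distance for polynomial rules and, at moderate noise levels, for scorecards. It has three contributions. The first is a lower bound for every TDP algorithm, which exceeds the bound from the argument of [1] by a power of the dimension once the rules are nonlinear. The second is a pair of decoders that match it using a few noisy copies of each record. The third is a proof that the algorithm of [1], like Gaussian noise at any valid calibration, is polynomially far from optimal for scorecards.

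## A framework and algorithm for targeting with an unknown rule

A *score* is a function $F:\mathbb R^d\to\mathbb R$, and a record $x$ is eligible if $F(x)>0$. We study two classes.

- $\mathcal P_k$ consists of the polynomials of degree at most $k$. The ridge and logistic regressions in [1] give rules in $\mathcal P_1$.
- $\mathcal S$ consists of the *scorecards* $F(x)=\sum_i f_i(x_i)$, where each $f_i$ is a Borel function that is bounded on bounded intervals. This is the form of a points-based poverty or credit score, and of boosted decision stumps.

Accuracy cannot be required of every record. Any nonconstant rule separates some pair of records at distance at most $B$. On one of them, the success probability is at most $(e^\epsilon+\delta)/(1+e^\epsilon)$, however small $B$ is. We therefore say that $x$ has *margin* $\rho$ if all points within distance $\rho$ of $x$ share its status, and require accuracy only for such records.

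**Definition 1.** An algorithm $A$ is *$\rho$-accurate* for a class $\mathcal F$ if, for each $F\in\mathcal F$ and each row $i$, some randomized decoder recovers the status of $X_i$ from $A(X)$ with probability at least 0.99 whenever $X_i$ has margin $\rho$. The *optimal margin* $\rho^*(\mathcal F)$ is the infimum of such $\rho$ over all $(B,\epsilon,\delta)$-TDP algorithms.

The decoder knows $F$ and the algorithm does not. Throughout, we assume

$$0<B\le2,\qquad 0<\epsilon\le4,\qquad 0\le\delta\le\min\{\epsilon^4,10^{-3}\},$$

and write

$$\ell=\min\{d,\ln(1/\delta)\},\qquad \sigma=B\sqrt\ell/\epsilon .$$

This range includes pure privacy and the values of $\epsilon$ and $\delta$ used in both case studies of [1]. The number of rows is arbitrary.

Our algorithm releases a constant number of copies of the table, each with independent Laplace noise of scale $O(\sigma)$ (Algorithm 1 in *Methods*). The difficulty lies in decoding, because a large margin does not imply a large score. For example, $10^{-9}+|x|^2$ is positive everywhere, but a noisy estimate of its value at the origin says little about its sign. Our decoders use the margin to replace the score by a quantity that has the same sign and can be estimated well.

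## Evaluation of the privacy-margin tradeoff

### Polynomial rules

**Theorem 1.** *For each $k\ge1$ there are constants $c_k,C_k>0$, depending only on $k$, such that for all $d\ge1$,*

$$c_k\min\{1,\sigma d^{\frac12-\frac1{2k}}\}\le\rho^*(\mathcal P_k)\le C_k\min\{1,\sigma d^{\frac12-\frac1{2k}}\}.$$

The decoder moves the noisy record a bounded number of times, in directions read from estimated derivatives, until the estimated score dominates its own error. For the lower bound, we hide the signs of a record in a random tensor. The tensor defines a rule that gives the record a large margin, yet no private release reveals on which side the record lies.

### Scorecards

The condition $\sigma\le d^{-1/2}$ in the next two theorems says that the noise scale is at most the typical size of one feature of a unit-length record.

**Theorem 2.** *There are absolute constants $c,C>0$ such that $\rho^*(\mathcal S)\le C\sigma d^{1/4}$. If $\sigma\le d^{-1/2}$, then also $\rho^*(\mathcal S)\ge c\sigma d^{1/4}$.*

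The upper bound needs no continuity of the $f_i$. The lower bound already holds for scorecards that add or subtract one point per feature.

**Theorem 3.** *Let $\sigma\le d^{-1/2}$. The following hold with an absolute constant $c>0$.*

*(a) Let $A$ be the private projection algorithm of [1] with total budget $(\epsilon,\delta)$, or a $(B,\epsilon,\delta)$-TDP algorithm that adds i.i.d. Gaussian noise to the table. If $A$ is $\rho$-accurate for $\mathcal S$, then $\rho\ge c\sigma\sqrt{d/\ln(2d)}$.*

*(b) Let $A$ be any $(B,\epsilon,\delta)$-TDP algorithm that outputs a table, and let the decoder simply apply $F$ to the privatized row. If this is $\rho$-accurate for $\mathcal P_2\cap\mathcal S$, then $\rho\ge c\sigma\sqrt d$.*

### Comparing the tradeoffs

The table gives the order of the margin when $\sigma\le d^{-1/2}$.

| Setting | Margin |
|---|---|
| Rule known to the data holder (worst case; standard) | $B/\epsilon$ |
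| Unknown linear rule | $\sigma$ |
| Unknown polynomial of degree $k$ | $\sigma d^{1/2-1/(2k)}$ |
| Unknown scorecard | $\sigma d^{1/4}$ |
| Unknown scorecard, Gaussian noise or private projection | at least $\sigma\sqrt{d/\ln(2d)}$ |
| Unknown quadratic or scorecard, applied directly to the released row | $\sigma\sqrt d$ |

The argument of [1] gives the lower bound $B/\epsilon$ in every row. It is tight in the first, where the holder can release a noisy signed distance to the boundary. The last row is attained by one Laplace copy, which moves a record by $O(\sigma\sqrt d)$.

## Discussion

For polynomial rules, the dimension cost of an unknown rule rises with the degree toward the cost $\sqrt d$ of reconstructing the record. For scorecards, the shape of the noise matters as well as its size. Gaussian noise erases fine steps in the $f_i$, while Laplace noise of comparable variance retains enough of them.

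These results are worst-case over rules, and the constants are not optimized. We make no numerical claim about the 10- and 15-feature datasets of [1]. We also treat the rule as given, and do not analyze the error of learning it from privatized features. The optimal scorecard margin for $\sigma>d^{-1/2}$ remains open, as does the margin for ensembles of deeper trees.

## Methods

### Targeted differential privacy

**Preliminaries.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball in $\mathbb R^d$. A dataset has rows in $\mathbb B(0,1)$. Two datasets are *$B$-neighbors* if they differ in one row, by a vector of norm at most $B$.

**Definition 2** [1]. An algorithm $A$ is *$(B,\epsilon,\delta)$-TDP* if $\mathbb P(A(X)\in E)\le e^\epsilon\,\mathbb P(A(X')\in E)+\delta$ for all $B$-neighbors $X,X'$ and all events $E$.

**Related work.** TDP is close to metric privacy [3]. Optimal private mechanisms for a single known binary function are studied in [4]. Jacobsen and Kohli [5] analyze aid allocation under joint privacy, where each person is told only their own decision.

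Known accuracy bounds for releasing a vector concern estimating the whole vector. They include bounds for pure metric privacy [6], the factor $\sqrt{\ln(1/\delta)}$ for marginals [7], and a reconstruction threshold under concentrated privacy [8]. Theorem 3(b) is a bound of this kind and is included for comparison. Theorems 1 and 2 concern margins far below the reconstruction error. Gaussian noise is asymptotically optimal among additive mechanisms for mean squared error [9], and Theorem 3(a) shows that this optimality does not carry over to scorecard decisions.

For Gaussian observations, there is related work on estimating smooth functionals [10] and on testing convex hypotheses [11]. The former measures error against norms of derivatives, which a margin does not control. To our knowledge, the rates in Theorems 1 and 2 are new.

**Borrowed tools.** Our decoders use the Laplace debiasing identity (see [12]) and Lasry–Lions regularization [13]. Comparing a polynomial with the norms of its derivatives is familiar from work on polynomial threshold functions [14].

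Our lower bound controls approximate max-information [15], using quantile smoothing from certified robustness [16, 17]. Its use of hypercontractivity, and the exponent $1-1/k$, parallel the hidden matching and hypermatching problems [18, 19]. The second moment method for spiked tensors appears in [20]. The scorecard instance is related to private inner product estimation [21], and Theorem 3(a) uses moment matching, as in [11, 22].

### Repeated Laplace algorithm

> **Algorithm 1.** *Input:* a dataset $X$, the privacy parameters, and an integer $m$.
> 1. Set $b=3m\sigma$.
> 2. Return $X+Z^{(1)},\dots,X+Z^{(m)}$, where all entries of all $Z^{(t)}$ are independent with density $e^{-|z|/b}/(2b)$.

We take $m=(k+1)^2$ for $\mathcal P_k$. Any constant $m\ge2$ serves $\mathcal S$, so one release can serve both classes.

## References

1. N. Kohli, J. E. Blumenstock. Enabling humanitarian applications with targeted differential privacy. arXiv:2408.13424.
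2. E. Aiken et al. Machine learning and phone data can improve targeting of humanitarian aid. *Nature*, 2022.
3. K. Chatzikokolakis et al. Broadening the scope of differential privacy using metrics. PETS 2013.
4. R. D'Oliveira, M. Médard, P. Sadeghi. Differential privacy for binary functions via randomized graph colorings. ISIT 2021.
5. B. Jacobsen, N. Kohli. Privacy, prediction, and allocation. arXiv:2604.15596.
6. M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.
7. T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
8. M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.
9. Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
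10. V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.
11. G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.
12. F. Calmon et al. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.
13. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
14. Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC 2022.
15. C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
16. J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
17. P. Chiang et al. Detection as regression: certified object detection by median smoothing. NeurIPS 2020.
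18. D. Gavinsky et al. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
19. E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.
20. A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods. NeurIPS 2015.
21. A. McGregor et al. The limits of two-party differential privacy. FOCS 2010.
22. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
23. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
24. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

# Supplemental Information

Constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. Their values may change between occurrences.

## 1 Supplementary Note: Sufficient conditions for accurate targeting

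### 1.1 Privacy of the algorithm

**Lemma 1.** *Algorithm 1 is $(B,\epsilon,\delta)$-TDP.*

*Proof.* Let one row move by $z$, with $|z|\le B$. The privacy loss is a sum of $md$ independent terms. A term for coordinate $i$ has absolute value at most $u_i=|z_i|/b$ and mean $u_i-1+e^{-u_i}\le u_i^2/2$.

If $\ell=d$, the loss is at most $m\sqrt dB/b\le\epsilon$. Otherwise $\delta=e^{-\ell}$. Put $v=mB^2/b^2\le\epsilon^2/(9\ell)$. By Hoeffding's inequality, except with probability $\delta$ the loss is at most $v/2+\sqrt{2v\ell}\le\epsilon^2/18+\epsilon/2\le\epsilon$. ∎

### 1.2 Decoding polynomial rules

Fix a nonzero $p\in\mathcal P_k$; the zero polynomial needs no decoding. Let $D^jp$ be its tensor of $j$th partial derivatives, and let $\|\cdot\|$ be the Frobenius norm. For a scale $s\ge b$, put

$$N(x)=\max_{0\le j\le k}s^j\|D^jp(x)\|>0,\qquad \tilde p=\prod_{i=1}^d(1-b^2\partial_i^2)\,p .$$

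**Lemma 2.** *Let $Z$ have independent Laplace coordinates of scale $b$. For all $x$, $w$ and $j\le k$,*

$$s^{2j}\,\mathbb E\|D^j\tilde p(x+Z)-D^jp(x)\|^2\le C_k(b/s)^2N(x)^2,\tag{1}$$

$$N(x+w)\le(1+|w|/s)^kN(x).\tag{2}$$

*Proof.* Let $A_r(t)=t^r-b^2r(r-1)t^{r-2}$. Then $A_0=1$. For $r\ge1$ we have $\mathbb EA_r(Z_i)=0$ and $\mathbb EA_r(Z_i)^2\le C_rb^{2r}$. Taylor expansion at $x$ gives

$$\tilde p(x+Z)-p(x)=\sum_{\alpha\ne0}\frac{\partial^\alpha p(x)}{\alpha!}\prod_iA_{\alpha_i}(Z_i).$$

Terms whose multi-indices have different supports are orthogonal, and each support carries at most $2^k$ terms. The second moment is therefore at most $C_k\sum_{i\ge1}b^{2i}\|D^ip(x)\|^2$. Applying this to every entry of $D^jp$ and summing gives (1).

For (2), Taylor expansion gives $\|D^jp(x+w)\|\le\sum_{i\le k}\|D^{j+i}p(x)\|\,|w|^i/i!$, and $1/i!\le\binom ki$. ∎

**Proposition 1.** *With $m=(k+1)^2$, Algorithm 1 is $C_k\sigma d^{1/2-1/(2k)}$-accurate for $\mathcal P_k$.*

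*Proof.* Let $\kappa=1/(100m)$. We will choose $s/b$ and $K$ large in terms of $k$. Set $r=Ksd^{1/2-1/(2k)}$ and $\rho=mk^2r$, and let $x$ have margin $\rho$.

The decoder maintains a set $\mathcal U_t$ of at most $(k+1)^k$ shifts, starting from $\mathcal U_1=\{0\}$. In round $t\le m$ it reads the $t$th noisy copy $y$ of $x$ and proceeds as follows.

1. Choose $w\in\mathcal U_t$ and $0\le j\le k$ to maximize $s^j\|D^j\tilde p(y+w)\|$. Let $\hat T=D^j\tilde p(y+w)$.
2. If $j=0$, stop, and answer "eligible" exactly when $\hat T>0$.
3. Otherwise, for $\iota=(i_1,\dots,i_{j-1})$ let $\hat T_\iota\in\mathbb R^d$ be the vector obtained by fixing the first $j-1$ indices of $\hat T$. Draw $\iota$ with probability $|\hat T_\iota|^2/\|\hat T\|^2$, let $v=\hat T_\iota/|\hat T_\iota|$, and set

$$\mathcal U_{t+1}=\{w+r(\theta_1e_{i_1}+\dots+\theta_{j-1}e_{i_{j-1}}+\theta_jv):\theta\in\{0,\dots,k\}^j\}.$$

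Every shift has norm at most $\rho$. Put $N_t=\max_{w\in\mathcal U_t}N(x+w)$.

The $t$th copy is independent of $\mathcal U_t$. By (1) and Markov's inequality, we can therefore choose $s/b$ so that, with probability at least 0.995, every tensor estimate in every round satisfies

$$s^j\|D^j\tilde p(y+w)-D^jp(x+w)\|\le\kappa N_t .$$

Assume this bound in round $t$, and write $T=D^jp(x+w)$ for the selected pair $(w,j)$. Then

$$s^j\|\hat T\|\ge(1-\kappa)N_t,\qquad \|\hat T-T\|\le2\kappa\|\hat T\| .$$

If $j=0$, then $p(x+w)$ is nonzero and has the sign of $\hat T$. The answer is then correct by the margin assumption.

Suppose $j\ge1$. The probability that $|\hat T_\iota-T_\iota|>|\hat T_\iota|/2$ is at most $4\|\hat T-T\|^2/\|\hat T\|^2\le16\kappa^2$. The probability that $|\hat T_\iota|<\kappa\|\hat T\|d^{-(j-1)/2}$ is at most $\kappa^2$. Over all rounds, these events have probability at most $17m\kappa^2<0.005$. Outside them,

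$$\langle T_\iota,v\rangle\ge|\hat T_\iota|/2\ge\tfrac14\kappa N_t\,s^{-j}d^{-(j-1)/2}.$$

Consider $p$ at $x$ plus the new shift, as a polynomial in $\theta$. Its derivative $\partial_{\theta_1}\cdots\partial_{\theta_j}$ at zero equals $r^j\langle T_\iota,v\rangle$. The maximum absolute value on $\{0,\dots,k\}^j$ is a norm on polynomials of degree at most $k$ in $j$ variables. By equivalence of norms, some new shift $w'$ has $|p(x+w')|\ge c_kr^j\langle T_\iota,v\rangle$. For large $K$, this gives

$$N_{t+1}\ge\tfrac14c_k\kappa K^jd^{(k-j)/(2k)}N_t\ge\sqrt K\,d^{(k-j)/(2k)}N_t .\tag{3}$$

The tensor $D^k\tilde p=D^kp$ is constant, and $s^k\|D^kp\|\le N_1$. By (3), $(1-\kappa)N_t>N_1$ for $t\ge2$. Hence $j=k$ can be selected only in the first round.

If the decoder does not stop within $m$ rounds, (3) therefore yields

$$N_{m+1}\ge K^{m/2}d^{(m-1)/(2k)}N_1\ge K^{k+1}d^{k/2}N_1 .$$

But (2) gives $N_{m+1}\le(2mk^2K\sqrt d)^kN_1$. These bounds are contradictory once $K>(2mk^2)^k$. So with probability at least 0.99 the decoder stops with the correct answer. ∎

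### 1.3 Decoding scorecards

The first lemma uses additivity to turn a local sign condition into a global lower bound.

**Lemma 3.** *Let $J$ be a closed box that contains $x$ and has sides at most $\rho/4$, and let $\Pi_J$ be the projection onto $J$. Let $F=F\circ\Pi_J$ be a scorecard with $F\ge0$ on $\mathbb B(x,\rho)$. Put $\mu_0=\inf_{\mathbb B(x,\rho/2)}F$. Then for all $u$,*

$$F(u)\ge-\mu_0\min\{d,\ 64|u-x|^2/\rho^2\}.$$

*Proof.* Projection onto $J$ preserves $F$ and does not increase the distance to $x$. We may thus assume that $u\in J$ and $|u-x|>\rho/2$.

Take $x'\in J\cap\mathbb B(x,\rho/2)$. Split the coordinates greedily into blocks, so that $u-x'$ has norm at most $\rho/2$ on each block and at least $\rho/4$ on all but one. There are at most $\min\{d,1+16|u-x'|^2/\rho^2\}$ blocks.

Replacing $x'$ by $u$ on one block gives a point of $\mathbb B(x,\rho)$, so it lowers $F$ by at most $F(x')$. By additivity,

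$$F(u)\ge-F(x')\min\{d,16|u-x'|^2/\rho^2\}.$$

Now use $|u-x'|\le2|u-x|$ and let $F(x')$ tend to $\mu_0$. ∎

For a bounded scorecard $F$ and $\lambda>0$, define the regularizations of [13] by

$$H_\lambda(v)=\inf_u\,[F(u)+\lambda|u-v|^2],\qquad F^-_\lambda(w)=\sup_v\,[H_\lambda(v)-2\lambda|v-w|^2],$$

and put $F_\lambda^+=-(-F)_\lambda^-$.

**Lemma 4.** *We have $H_\lambda\le F^-_\lambda\le F\le F^+_\lambda$. Each of $\Gamma=F^\pm_\lambda$ is a scorecard $\sum_ig_i$ in which every $g_i'$ is $4\lambda$-Lipschitz. Given a Laplace copy $y$ of $x$, the estimate $\hat\Gamma=\sum_i(g_i-b^2g_i'')(y_i)$ has mean $\Gamma(x)$ and variance at most $C(b^2|\nabla\Gamma(x)|^2+\lambda^2b^4d)$.*

*Proof.* Taking $v=w$ gives $H_\lambda\le F_\lambda^-$, and taking $u=w$ gives $F_\lambda^-\le F$. Both operations act separately on the coordinates.

In one coordinate, write $h$ and $g$ for the results of the two operations. The function $h(v)-\lambda v^2$ is an infimum of affine functions, so it is concave. The function $g(t)+2\lambda t^2$ is a supremum of affine functions, so it is convex. Moreover,

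$$g(t)-2\lambda t^2=\sup_v\,[h(v)-\lambda v^2-\lambda(v-2t)^2]$$

is concave, because the bracket is jointly concave. Hence $g'$ exists and is $4\lambda$-Lipschitz.

Two integrations by parts against the Laplace density give $\mathbb E(g-b^2g'')(t+Z)=g(t)$. Finally,

$$|(g-b^2g'')(t+Z)-g(t)|\le|g'(t)||Z|+2\lambda Z^2+4\lambda b^2 .$$

Summing variances over the independent coordinates proves the last claim. ∎

**Proposition 2.** *With $m=2$, Algorithm 1 is $C\sigma d^{1/4}$-accurate for $\mathcal S$.*

*Proof.* Let $\rho=Kbd^{1/4}$ for a large absolute constant $K$, and let $x$ have margin $\rho$. Let $J$ be the cube of half-side $b\ln(400d)$ centered at the first copy. Its sides are at most $\rho/4$, and it contains $x$ except with probability $1/400$. Condition on a first copy for which $x\in J$. Replace $F$ by the bounded scorecard $F\circ\Pi_J$, which leaves $x$ with the same status and margin $\rho$.

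If $\sup F\le0$, answer "ineligible". If $\sup F>0$ and $\inf F\ge0$, answer "eligible". This is correct: otherwise $F$ vanishes on $\mathbb B(x,\rho)$, and Lemma 3 applied to $-F$ gives $\sup F\le0$.

In the remaining case, $\nu=\min\{\sup F,-\inf F\}$ is positive. Set

$$\lambda_t=2^t\nu/(d\rho^2),\qquad 0\le t\le\lceil\log_2(272d)\rceil .$$

Estimate $F^\pm_{\lambda_t}(x)$ from the second copy, using Lemma 4. Answer according to the first $t$ at which the two estimates have the same nonzero sign.

This procedure is symmetric under $F\mapsto-F$, so assume $F\ge0$ on $\mathbb B(x,\rho)$. Lemma 3 gives $\mu_0\ge\nu/d>0$, so the correct sign is positive. Put $\mu=\min\{\mu_0,\nu\}\in[\nu/d,\nu]$. We claim that

$$F(u)\ge-64\mu|u-x|^2/\rho^2\qquad\text{whenever }|u-x|>\rho/2.\tag{4}$$

If $\mu=\mu_0$, this is Lemma 3. Otherwise $\nu<\mu_0\le\sup F$, so $\mu=-\inf F$ and (4) is immediate.

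Let $t^*$ be the first index with $\lambda_{t^*}\ge272\mu/\rho^2$. Then $\lambda_{t^*}\le544\mu/\rho^2$. Take $w\in\mathbb B(x,\rho/4)$. If $|u-x|>\rho/2$, then $|u-w|\ge|u-x|/2$, and (4) gives

$$F(u)+\lambda_{t^*}|u-w|^2\ge4\mu|u-x|^2/\rho^2\ge\mu .$$

For all other $u$ we have $F(u)\ge\mu$. Thus $H_{\lambda_{t^*}}\ge\mu$ on $\mathbb B(x,\rho/4)$. By Lemma 4, each of the functions

$$F^-_{\lambda_{t^*}},\quad F^+_{\lambda_0},\ \dots,\ F^+_{\lambda_{t^*}}$$

is at least $\mu$ on that ball. If all their estimates are positive, the decoder stops by step $t^*$ and answers correctly.

Let $\Gamma$ be one of these functions, with parameter $\lambda$. Moving a distance $\rho/4$ against its gradient gives

$$0\le\Gamma(x)-\tfrac\rho4|\nabla\Gamma(x)|+\tfrac18\lambda\rho^2 .$$

Since $\lambda\rho^2\le544\,\Gamma(x)$, it follows that $|\nabla\Gamma(x)|\le C\,\Gamma(x)/\rho$. Chebyshev's inequality now gives

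$$\mathbb P(\hat\Gamma\le0)\le C(b^2/\rho^2+\lambda^2b^4d/\mu^2).$$

The $\lambda_t$ form a geometric sequence, so the total failure probability is at most

$$C\big(b^2\ln(2d)/\rho^2+b^4d/\rho^4\big)\le C/K^2 .$$

This is below $1/400$ for large $K$. ∎

The same proof works for any constant $m\ge2$. Any record with margin 1 has the status of the origin, so $\rho^*\le1$ for every class. Together with Propositions 1 and 2, this proves the upper bounds in Theorems 1 and 2.

## 2 Supplementary Note: Necessary conditions for accurate targeting

Let $G\sim N(0,I_d)$, and let $\bar\Phi$ be the upper tail function of a standard normal variable. We use three standard inequalities.

**Gaussian shift** (Neyman–Pearson; see [16]). If $\mathbb P(G\in E)\ge\bar\Phi(\alpha)$, then $\mathbb P(G+h\in E)\ge\bar\Phi(\alpha+|h|)$.

**Log-Sobolev** [23], combined with the variational formula for entropy. For bounded Lipschitz $v$ and bounded $\psi$, both evaluated at $G$,

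$$\mathbb E[v^2\psi]\le2\,\mathbb E|\nabla v|^2+\mathbb E[v^2]\ln\mathbb Ee^\psi.\tag{5}$$

**Hypercontractivity** [24]. For $\psi:\{\pm1\}^d\to\mathbb R$ and $0\le t\le1$, under the uniform measure,

$$\sum_St^{|S|}\hat\psi(S)^2\le\|\psi\|_{1+t}^2.\tag{6}$$

### 2.1 What a private release can locate

Fix a TDP algorithm $A$. Given $x\in\mathbb R^d$, project $x$ onto the unit ball, use the result as the first row, and set all other rows to zero. Run $A$, and post-process its output to a value $M(x)$ in a finite set. In our applications, $M(x)$ is usually the list of decisions of the decoders for a finite family of rules.

Write $f_y(x)=\mathbb P(M(x)=y)$. The projection is 1-Lipschitz, so

$$\sum_y\big(f_y(x')-e^\epsilon f_y(x)\big)_+\le\delta\qquad\text{whenever }|x-x'|\le B.\tag{7}$$

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $s,I>0$, let $Y=M(sG)$, and let $S_y\subseteq\mathbb R^d$ be sets with $\mathbb P(G\in S_y)\le e^{-I}$ for each fixed $y$. Then*

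$$\mathbb P(G\in S_Y)\le C_0\,\frac{1+s^2d/\sigma^2}{I}+4\delta .$$

*Proof.* The functions $f_y$ need not be continuous. We first replace them by averages of their local quantiles. Put

$$s_0=B/(4\sqrt d),\qquad a=\sqrt{\ell/8},\qquad \omega=\bar\Phi(2a).$$

Since $\bar\Phi(t)\ge(2\pi)^{-1/2}e^{-t^2-1}$ for $t\ge0$, we have $\omega\ge e^{-\ell/2}/7$. Gaussian concentration and the bound $\delta\le e^{-\ell}$ then give

$$\mathbb P(|s_0G|>B)\le e^{-9d/2}\le\omega/2,\qquad \delta/\omega\le7\sqrt\delta\le7\epsilon^2 .$$

Define

$$Q_y(x,\alpha)=\max\{v\ge0:\mathbb P(f_y(x+s_0G)\ge v)\ge\bar\Phi(\alpha)\},$$

$$u_y(x)=\frac1a\int_0^a\sqrt{Q_y(x,\alpha)}\,d\alpha .$$

The quantile $Q_y(x,\alpha)$ lies in $[0,1]$ and is nondecreasing in $\alpha$. Write $L_y=Q_y(x,0)$ and $H_y=Q_y(x,2a)$, so that $L_y\le u_y(x)^2\le H_y$.

Let $h=|x-x'|/s_0\le a$. The shift inequality gives $Q_y(x',\alpha)\le Q_y(x,\alpha+h)$. Integrating over $\alpha$, we obtain

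$$u_y(x')-u_y(x)\le\frac ha\big(\sqrt{H_y}-\sqrt{L_y}\big).$$

So $u_y$ is Lipschitz, and $|\nabla u_y(x)|\le(\sqrt{H_y}-\sqrt{L_y})/(as_0)$ almost everywhere.

Next we use privacy. With probability at least $\omega/2$, both $f_y(x+s_0G)\ge H_y$ and $|s_0G|\le B$ hold. With probability at least $1/4$, both $f_y(x+s_0G)\le L_y$ and $|s_0G|\le B$ hold. Average (7), in each direction, over $x'=x+s_0G$ restricted to $|s_0G|\le B$. This gives

$$\sum_y(H_y-e^\epsilon f_y(x))_+\le\frac{2\delta}\omega\le14\epsilon^2,\qquad \sum_y(f_y(x)-e^\epsilon L_y)_+\le4\delta.\tag{8}$$

Call the summands in (8) $\eta_y$ and $\eta'_y$. Then

$$\sqrt{H_y}-\sqrt{L_y}\le2\sinh(\epsilon/2)\sqrt{f_y(x)}+\sqrt{\eta_y}+\sqrt{\eta'_y}.$$

Since $\epsilon\le4$ and $\delta\le\epsilon^2$, the squares of these differences sum to at most $C\epsilon^2$. Consequently,

$$\sum_y|\nabla u_y|^2\le\frac{C\epsilon^2}{a^2s_0^2}\le\frac{Cd}{\sigma^2},\qquad \sum_yu_y^2\le C,\qquad \sum_y(f_y-e^\epsilon u_y^2)_+\le4\delta .$$

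Apply (5) with $v(g)=u_y(sg)$ and $\psi=I\mathbf 1_{S_y}$, for which $\mathbb Ee^\psi\le2$. Summing over $y$ gives

$$\sum_y\mathbb E\big[u_y(sG)^2\mathbf 1_{S_y}(G)\big]\le C(1+s^2d/\sigma^2)/I .$$

Finally, $\mathbb P(G\in S_Y)=\sum_y\mathbb E[f_y(sG)\mathbf 1_{S_y}(G)]$, which is at most $e^\epsilon$ times this sum plus $4\delta$. ∎

### 2.2 Hiding a sign

Keep $Y=M(sG)$. Let $\xi\in\{\pm1\}^d$ be the vector of signs of $G$, and put $V=(Y,|G_1|,\dots,|G_d|)$. Draw an independent uniform sign $\beta$. Given all these variables, draw $W\in\{\pm1\}^{[d]^k}$ with independent entries of mean

$$\mathbb EW_{i_1\dots i_k}=\beta\tau\,\xi_{i_1}\cdots\xi_{i_k},$$

where $0<\tau\le1$. Put $I=C_1(1+s^2d/\sigma^2)$, with $C_1=20C_0+1$.

**Lemma 6.** *In either of the following cases, no function of $(V,W)$ equals $\beta$ with probability greater than $0.7$.*

*(i) $k=1$ and $\tau^2I\le0.01$.*

*(ii) $k\ge1$, $s^2d/\sigma^2\le d^{1-1/k}$, and $\tau=\kappa_kd^{-(k-1)/2}$ for a sufficiently small constant $\kappa_k>0$.*

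*Proof.* Let $\varphi_V$ be the density of $\xi$ given $V$, relative to the uniform measure. Put $I_0=20C_0(1+s^2d/\sigma^2)\le I-1$. Let $S_y$ be the set of $g$ at which $f_y(sg)$ exceeds $e^{I_0}$ times its average over all sign changes of $g$.

By Markov's inequality, $S_y$ has Gaussian measure at most $e^{-I_0}$. Lemma 5 therefore gives

$$\mathbb P(\varphi_V(\xi)>e^{I_0})\le0.05+4\delta\le0.1 .$$

Remove the mass of $\varphi_V$ on $\{\varphi_V>e^{I_0}\}$ and spread it uniformly. The new density $\psi_V$ is at most $e^I$. Drawing $\xi$ from $\psi_V$ instead changes the law of $(V,\beta,W)$ by at most 0.1 in total variation.

Fix $V$ and $\beta$ in this modified experiment, and let $\xi,\xi'$ be independent draws from $\psi=\psi_V$. For $|t|\le1$, inequality (6) gives

$$\mathbb E\prod_i(1+t\xi_i\xi_i')=\sum_St^{|S|}\hat\psi(S)^2\le\|\psi\|_{1+|t|}^2\le e^{2|t|I}.\tag{9}$$

The $\chi^2$-divergence of the law of $W$ from the uniform law satisfies

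$$1+\chi^2=\mathbb E\prod_{i_1,\dots,i_k}\big(1+\tau^2\xi_{i_1}\xi'_{i_1}\cdots\xi_{i_k}\xi'_{i_k}\big).$$

It suffices to show that $\chi^2\le0.04$. Then $W$ is within total variation 0.1 of a law that does not depend on $\beta$, and the original success probability is at most $0.5+0.1+0.1$.

For $k=1$, (9) gives $\chi^2\le e^{2\tau^2I}-1$. This proves (i), and also (ii) for $k=1$.

Let $k\ge2$. Taking $t=\tanh\theta$ in (9) gives

$$\mathbb Ee^{\theta\langle\xi,\xi'\rangle}\le e^{d\theta^2/2+2|\theta|I}.$$

Hence $U=(|\langle\xi,\xi'\rangle|-2I)_+$ satisfies $\mathbb P(U>t)\le2e^{-t^2/(2d)}$, which implies $\mathbb Ee^{U^2/(4d)}\le3$. Since $U\le d$ and $I\le2C_1d^{1-1/k}$,

$$\tau^2|\langle\xi,\xi'\rangle|^k\le\kappa_k^2\big((8C_1)^k+2^kU^2/d\big).$$

When $2^{k+2}\kappa_k^2\le1$, Jensen's inequality now gives

$$1+\chi^2\le\mathbb Ee^{\tau^2\langle\xi,\xi'\rangle^k}\le e^{(8C_1)^k\kappa_k^2}\,3^{2^{k+2}\kappa_k^2}.$$

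This is at most 1.04 for small $\kappa_k$. ∎

### 2.3 Lower bounds for all algorithms

**Bounded dimension.** Here we use the argument of [1]. Let $h=\min\{2,\lfloor4/\epsilon\rfloor B\}$. Under the score $F(x)=x_1$, the records $\pm he_1/2$ have opposite statuses and margin $h/3$. They are joined by $\lfloor4/\epsilon\rfloor$ steps of length at most $B$.

If both were decoded with probability 0.99, iterating Definition 2 and using $\delta/\epsilon\le\delta^{3/4}$ would give

$$0.99\le0.01e^4+(e^4-1)\delta/\epsilon<0.85 .$$

Thus $\rho^*\ge\frac23\min\{1,B/\epsilon\}$ for both classes. This proves both lower bounds for $d$ below any constant, so we may assume that $d$ is large.

**Proof of the lower bound in Theorem 1.** Set $r=\min\{1/2,\sigma d^{1/2-1/(2k)}\}$ and $s=r/\sqrt d$. Draw $W$ as in Lemma 6(ii), and define the homogeneous score

$$p_W(x)=\sum_{i_1,\dots,i_k}W_{i_1\dots i_k}\,x_{i_1}\cdots x_{i_k}.$$

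There are finitely many such scores. Let $M$ list the decisions of their decoders.

The following three statements hold with probability tending to 1 as $d\to\infty$.

First, $\|G\|_1\ge d/2$ and $|G|\le2\sqrt d$.

Second, $\beta p_W(G)\ge c_kd^{(k+1)/2}$. Indeed, given $G$ and $\beta$, this variable has mean $\tau\|G\|_1^k$ and variance at most $|G|^{2k}$. On the first event, the mean is at least $\kappa_k2^{-k}d^{(k+1)/2}$ and the standard deviation is at most $2^kd^{k/2}$.

Third, the multilinear form of $W$ satisfies $|W(u_1,\dots,u_k)|\le C_k\sqrt d$ for all unit vectors $u_1,\dots,u_k$. Its conditional mean is bounded by $\tau d^{k/2}=\kappa_k\sqrt d$. For fixed unit vectors, Hoeffding's inequality bounds the probability of a deviation $t$ by $2e^{-t^2/2}$. The supremum of the deviation is at most twice its maximum over a product of $1/(2k)$-nets of the sphere. That product has at most $(4k+1)^{dk}$ elements, so a union bound proves the claim.

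The third statement gives $|\nabla p_W|\le C_kd^{k/2}$ on $\mathbb B(0,3\sqrt d)$. By the second, $\beta p_W>0$ on $\mathbb B(G,c_k\sqrt d)$ for a small enough $c_k$.

Now rescale by $s$. For large $d$, with probability at least 0.9, the record $sG$ lies in the unit ball, has margin $c_kr$, and is eligible exactly when $\beta=1$.

Given $G$, the list $Y$ is independent of $(\beta,W)$. If $A$ were $c_kr$-accurate, the entry of $Y$ for $p_W$ would therefore recover $\beta$ with probability at least $0.9\cdot0.99$. This contradicts Lemma 6. ∎

**Proof of the lower bound in Theorem 2.** Take $k=1$, $\tau=40/\sqrt d$ and $s=c\sigma$. For a small constant $c\le1/2$ and large $d$,

$$\tau^2I=1600\,C_1(1/d+c^2)\le0.01 .$$

Define the scorecard

$$F(x)=\sum_{i:\,|G_i|\ge1}W_i\operatorname{sign}(x_i).$$

It is determined by $(V,W)$ and belongs to a fixed family of $3^d$ scorecards. Let $M$ list the decisions for this family.

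With probability tending to 1, the sum has at least $d/4$ terms and $|sG|\le2c\sigma\sqrt d\le1$. Given such a $G$, the variable $\beta F(sG)$ has mean at least $10\sqrt d$ and variance at most $d$. It is therefore at least $5\sqrt d$ with probability at least 0.96.

Changing one term requires moving its coordinate by at least $s$. A displacement of norm at most $sd^{1/4}$ thus changes at most $\sqrt d$ terms, and changes $F$ by at most $2\sqrt d$.

With probability at least 0.9, then, $sG$ is a valid record with margin $sd^{1/4}$ whose status is given by $\beta$. As before, $sd^{1/4}$-accuracy would contradict Lemma 6. ∎

## 3 Supplementary Note: Gaussian noise and private projection

**Lemma 7.** *The output of the private projection algorithm of [1] can be simulated from $X+N$, where $N$ has i.i.d. $N(0,\sigma^2)$ entries.*

*Proof.* Let $q$ be the projection dimension. The algorithm draws $R\in\{-1,0,1\}^{d\times q}$ independently of $X$. It forms $P=q^{-1}XR+E$, where $E$ has i.i.d. Gaussian entries of variance

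$$v=\frac{B^2}{q}\Big(d\ln\frac{2e+1}{3}+\frac{\ln(2/\delta_1)}q\Big)\frac{2(\ln(1/\delta_1)+\epsilon_1)}{\epsilon_1^2}\ge\frac{d\sigma^2}q .$$

The inequality uses $\epsilon_1\le\epsilon$ and $\delta_1\le\delta$.

The output is $P(O^{\mathsf T}R)^\dagger O^{\mathsf T}$, where $O$ is the orthogonal matrix of right singular vectors of a noisy covariance matrix. Since $(O^{\mathsf T}R)^\dagger=R^\dagger O$, the output equals $PR^\dagger$ and does not depend on $O$.

Each row of $q^{-1}NR$ has covariance $\sigma^2R^{\mathsf T}R/q^2$. This is at most $(d\sigma^2/q)I_q$, because $\|R\|_{\rm op}^2\le dq$. Adding independent Gaussian noise to $q^{-1}(X+N)R$ therefore produces the law of $P$ given $R$. ∎

**Proof of Theorem 3(a).** Gaussian noise of standard deviation $\varsigma$ is $2.5\varsigma$-accurate for linear rules. If it is TDP, Theorem 1 forces $\varsigma\ge c\sigma$. By Lemma 7, it therefore suffices to treat Gaussian noise with $\varsigma\ge c\sigma$.

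Put $n_0=\lceil\log_2(10d)\rceil\ge4$ and $h=\min\{\varsigma,\sigma/5\}/\sqrt{n_0}$. Draw a uniform parity. Let $x_i=h(K_i-n_0/2)$, where the $K_i$ are independent $\mathrm{Bin}(n_0,1/2)$ variables conditioned to have that parity. Under either parity, $\mathbb E|x|^2=dh^2n_0/4\le0.01$. So $x$ is in the unit ball with probability at least 0.99.

Let $\phi$ be the noise density. The two densities of a noisy coordinate differ by $\pm2^{1-n_0}$ times an $n_0$th finite difference of $\phi$ with step $h$. Orthogonality of the Hermite polynomials gives $\|\phi^{(n_0)}\|_1\le\sqrt{n_0!}\,\varsigma^{-n_0}$. The total variation distance in one coordinate is thus at most

$$2^{-n_0}h^{n_0}\|\phi^{(n_0)}\|_1\le2^{-n_0}\le\frac1{10d}.$$

No decoder can therefore recover the parity with probability above 0.55.

Let $f(t)=(-1)^j$, where $j$ is the integer nearest to $t/h+n_0/2$, with ties rounded up. Let $F(u)=\sum_if(u_i)$. Then $F(x)=\pm d$, according to the parity. Changing the status of $x$ requires moving at least $d/2$ coordinates by at least $h/2$ each, so $x$ has margin $h\sqrt d/3$.

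Accuracy at this margin would recover the parity with probability at least $0.99^2$, a contradiction. Finally, $h\sqrt d/3\ge c\sigma\sqrt{d/\ln(2d)}$. ∎

**Proof of Theorem 3(b).** The score $F(u)=4\rho^2-|u-x|^2$ lies in $\mathcal P_2\cap\mathcal S$ and gives $x$ margin $\rho$. Accuracy therefore implies that, for every record $x$, the privatized row is within $2\rho$ of $x$ with probability at least 0.99.

Let $M$ round that row to a finite $\rho$-net of $\mathbb B(0,1+2\rho)$, and take $s=\sigma/10$. Since $\mathbb P(|sG|>1)\le0.01$, we have

$$\mathbb P(|M(sG)-sG|\le3\rho)\ge0.98 .$$

A ball of radius $t$ has Gaussian measure at most $(t\sqrt{e/d})^d$. If $\rho\le e^{-4C_0}\sigma\sqrt d/50$, each set $S_y=\mathbb B(y/s,3\rho/s)$ thus has measure at most $e^{-4C_0d}$. Lemma 5 then bounds the displayed probability by $(1+d)/(4d)+4\delta<0.51$, a contradiction. ∎
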